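\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\MT}{\lfloor M\theta\rceil}
\newcommand{\hmii}{\mathcal{H}^{i.i.}_M}
\newtheorem{theorem}{Theorem}

\title{The Optimality of the Dutch Draw:\\ A Proof by Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The score of a binary classifier says little until one knows what can be achieved without looking at the features. Pries et al.\ proved that, on a randomly shuffled test set, the \emph{Dutch Draw} is the best \emph{input-independent} classifier for every \emph{positional-invariant} measure. This paper gives a short, self-contained proof of the full theorem. We tabulate the scores, with predictions as rows and orders of the test set as columns, and average the table in two ways. The same proof covers multiclass classification and the least favorable order of the test set.
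\end{abstract}

\section{Introduction}\label{sec:intro}
A \emph{binary classifier} uses the features of each sample to label it zero or one. How well could it do if it ignored the features? \citet{Bijl} proposed the \emph{Dutch Draw} as a reference point. It gives label one to a uniformly random set of samples of a prescribed size, and uses the size with the best expected score. \citet{Pries} then proved that no other way of ignoring the features does better, provided that the test set is shuffled and that the performance measure disregards the order of the samples.

Their proof is the only one we know of. It transfers the shuffle from the labels to the prediction by an inverse permutation, shows that inversion preserves the uniform distribution, and identifies the distribution of the shuffled prediction. We replace these three steps by one observation: \emph{if all rows of a table have the same mean, and all columns have the same mean, then these two means are equal.}

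This form of double counting is folklore, and the symmetry to which we apply it is familiar in other fields. In the comparison of clusterings, \citet{Gates} note that shuffling one of two clusterings gives the same expected similarity as shuffling both. \citet{Pearson} uses symmetries of a payoff table to reduce zero-sum games. Our contribution is the application to the Dutch Draw. Specifically, we:
\begin{itemize}
  \item prove the theorem of \citet{Pries}, for both objectives, directly from the definitions;
  \item obtain its multiclass and worst-case versions from the same table.
\end{itemize}

Sections~\ref{sec:prelim} to~\ref{sec:dd} fix notation and recall the definitions of \citet{Pries}. Section~\ref{sec:proof} contains the theorem and its proof. Section~\ref{sec:discussion} compares the two proofs and gives the extensions.

\section{Preliminaries}\label{sec:prelim}
Throughout, we fix a test set of $M\geq 1$ samples, with features $\bX\in\mathcal{X}^M$ and labels $\bY\in\{0,1\}^M$.

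\subsection{Binary classifiers}
A \emph{classifier} $h$ assigns to each input in $\mathcal{X}^M$ a possibly random \emph{prediction} in $\{0,1\}^M$. The $M$ predicted labels may depend on one another in any way. We write $|a|$ for the number of ones in a prediction $a$, and
\[
  \cY_j:=\{a\in\{0,1\}^M : |a|=j\},\qquad j=0,\dots,M.
\]

\subsection{Performance measures}
A \emph{performance measure} is a function $\mu:\{0,1\}^M\times\{0,1\}^M\to\mathbb{R}$, where $\mu(a,b)$ is the score of prediction $a$ against labels $b$. If the formula for a measure is undefined on some pairs, \citet{Pries} give those pairs the worst score, and $\mu$ denotes the completed function.

\subsection{Permutations}\label{sec:perm}
Let $S_M$ be the group of permutations of $\{1,\dots,M\}$. For $\pi\in S_M$ and a list $v$ of length $M$, put $v_\pi:=(v_{\pi(1)},\dots,v_{\pi(M)})$, so that $(v_\pi)_\tau=v_{\pi\circ\tau}$. For fixed $\tau\in S_M$, the maps $\pi\mapsto\pi\circ\tau$ on $S_M$ and $a\mapsto a_\tau$ on $\cY_j$ are injective, hence bijective. Any $a,b\in\cY_j$ satisfy $b=a_\tau$ for some $\tau$: match ones with ones and zeros with zeros.

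\section{Essential conditions}\label{sec:conditions}

\subsection{Input-independent classifier}
A classifier is \emph{input-independent} if its prediction has the same distribution for every input. The set of these classifiers is denoted by $\hmii$.

\subsection{Positional-invariant measure}
A measure $\mu$ is \emph{positional-invariant} if
\[
  \mu(a_\tau,b_\tau)=\mu(a,b)\qquad\text{for all } a,b\in\{0,1\}^M \text{ and } \tau\in S_M.
\]
Accuracy, precision and all other functions of the confusion matrix are examples.

\subsection{Permutation-optimality}
The expected score of a classifier $h$ on the uniformly shuffled test set is
\[
  V(h):=\frac{1}{M!}\sum_{\pi\in S_M}\EE\big[\mu(h(\bX_\pi),\bY_\pi)\big].
\]
A member of a set of classifiers is \emph{permutation-optimal} if it minimizes or maximizes $V$ over that set, according to the objective.

\section{Dutch Draw classifier}\label{sec:dd}
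For $\theta\in[0,1]$, the \emph{Dutch Draw classifier} $\sigma_\theta$ predicts a uniformly random element of $\cY_j$, where $j=\MT$ is $M\theta$ rounded to the nearest integer. It ignores its input, so $\sigma_\theta\in\hmii$. Its expected score on the test set in the \emph{given} order is
\[
  d(j):=\frac{1}{|\cY_j|}\sum_{a\in\cY_j}\mu(a,\bY).
\]
An \emph{optimal} Dutch Draw classifier uses any parameter $\theta^*_{\min}$ that minimizes $d(\MT)$, or any parameter $\theta^*_{\max}$ that maximizes it. Every $j\in\{0,\dots,M\}$ is available through $\theta=j/M$, so these parameters attain $\min_j d(j)$ and $\max_j d(j)$, respectively.

\section{Theorem and proof}\label{sec:proof}

\begin{theorem}[\citealp{Pries}]\label{thm:main}
Let $\mu$ be positional-invariant. Then every optimal Dutch Draw classifier is permutation-optimal among the input-independent classifiers:
\[
  \sigma_{\theta^*_{\min}}\in\argmin_{h\in\hmii}V(h),
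  \qquad
  \sigma_{\theta^*_{\max}}\in\argmax_{h\in\hmii}V(h).
\]
\end{theorem}

\begin{proof}
Fix $j$, and form the table $T(a,\pi):=\mu(a,\bY_\pi)$ with rows $a\in\cY_j$ and columns $\pi\in S_M$. Positional invariance gives
\[
  T(a_\tau,\pi\circ\tau)=T(a,\pi)\qquad\text{for all }\tau\in S_M.
\]
Thus row $a_\tau$ is a rearrangement of row $a$, so all rows have the same mean. Likewise, column $\tau$ is a rearrangement of column $\mathrm{id}$, so all columns have mean $d(j)$. Both means equal the mean of the whole table. Hence every row has mean $d(j)$.

Now let $h\in\hmii$, and let $Z:=h(\bX)$. Each $h(\bX_\pi)$ is distributed as $Z$, so $V(h)$ is the expected mean of row $Z$ in the table for $j=|Z|$:
\begin{equation}\label{eq:value}
  V(h)=\EE\Big[\frac{1}{M!}\sum_{\pi\in S_M}\mu(Z,\bY_\pi)\Big]=\EE\big[d(|Z|)\big].
\end{equation}
This lies between $\min_j d(j)$ and $\max_j d(j)$. For $h=\sigma_\theta$ it equals $d(\MT)$, which is the lower bound at $\theta^*_{\min}$ and the upper bound at $\theta^*_{\max}$.
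\end{proof}

\subsubsection*{Example of a table}
Take $\bY=(1,1,0)$ and $j=1$, and let $\mu$ count the true positives. With $\pi$ written as $\pi(1)\pi(2)\pi(3)$, the table is
\[
\begin{array}{c|cccccc|c}
  \pi      & 123 & 132 & 213 & 231 & 312 & 321 & \\
  \bY_\pi  & 110 & 101 & 110 & 101 & 011 & 011 & \text{mean}\\ \hline
  a=100    & 1 & 1 & 1 & 1 & 0 & 0 & 2/3\\
  a=010    & 1 & 0 & 1 & 0 & 1 & 1 & 2/3\\
  a=001    & 0 & 1 & 0 & 1 & 1 & 1 & 2/3\\ \hline
  \text{mean} & 2/3 & 2/3 & 2/3 & 2/3 & 2/3 & 2/3 &
\end{array}
\]
A row scores one fixed prediction against the shuffled test set. A column scores the Dutch Draw against one fixed order.

\section{Discussion and conclusion}\label{sec:discussion}
The optimality of the Dutch Draw comes down to averaging a table by rows and by columns. Equation~\eqref{eq:value} itself is due to \citet{Pries}, who write it as a sum over $j$. The simplification lies in how it is reached and used. Their derivation needs the distributions of two auxiliary random objects, namely the inverse of the shuffle and the shuffled prediction. Neither object occurs here. In particular, they need that every vector in $\cY_j$ arises from a given one under \emph{equally many} permutations, whereas we only use that it arises under \emph{some} permutation. They conclude by determining when the bounds are attained and checking these conditions for the Dutch Draw, which is here a substitution in Equation~\eqref{eq:value}. Their conditions can still be read off from that equation: $h\in\hmii$ is permutation-optimal exactly when $|Z|$ optimizes $d$ with probability one.

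The table has two further consequences. First, the average over all orders can be replaced by the least favorable order. Suppose that $\mu$ is to be maximized; otherwise, replace it by $-\mu$. All columns of a table have the same mean, so $\sigma_{\theta^*_{\max}}$ has expected score $\max_j d(j)$ for \emph{every} order of the test set. Any $h\in\hmii$ has $V(h)\leq\max_j d(j)$, so its expected score is at most $\max_j d(j)$ for \emph{some} order. The optimal Dutch Draw therefore also maximizes $\min_{\pi\in S_M}\EE[\mu(h(\bX_\pi),\bY_\pi)]$ over $\hmii$.

Second, \citet{Pries} ask whether an analogue of the Dutch Draw is optimal in \emph{multiclass} classification. It is. For any finite set of labels, let $|a|$ be the vector of class sizes of a prediction $a$, let $j$ range over such vectors, and define $\cY_j$ and $d(j)$ as before. (These quantities $d(j)$ also appear in the \emph{constant baseline} property of \citealp{Gosgens}.) The facts in Section~\ref{sec:perm} remain true, by matching equal labels, so the proof of Equation~\eqref{eq:value} applies word for word. Hence a uniform draw from $\cY_j$, with $j$ optimizing $d$, is permutation-optimal among input-independent classifiers for every positional-invariant measure. Their accompanying question, whether this multiclass baseline has a closed form, depends on the measure and is not addressed here.

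\end{document}
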